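\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\title{Optimal Information Filters in Binary-Action Cheap Talk:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arieli, Geffner and Tennenholtz showed that, in a cheap talk game with $k$ states and two actions, the garbling of the sender's information that maximizes either player's best equilibrium utility can be computed in $O(k\log k)$ time. We give a short, self-contained proof that covers both players at once. A single rescaling of the equilibrium outcome replaces the classification of equilibria and leaves a fractional knapsack problem. Standard median selection then lowers the running time to $O(k)$. We also give a direct proof of their reduction of the receiver's problem to linear programming when there are two actions and two equally informed senders.
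\end{abstract}

\section{Introduction}

A mechanic advises a car owner on whether to replace a part, which is equally likely to be broken, worn or sound. Keeping the part is worth $0$ to both of them, and replacing it is worth the following amounts.
\[
\begin{array}{|c||c|c|}
\hline
\text{Part} & \text{Mechanic} & \text{Owner}\\
\hline\hline
\text{Broken} & 1 & 3\\
\hline
\text{Worn} & 2 & -4\\
\hline
\text{Sound} & -1 & -4\\
\hline
\end{array}
\]
A mechanic who knows the condition of the part will push for a replacement equally hard when it is broken and when it is worn. The owner would lose more on worn parts than he gains on broken ones, so he keeps the part in every equilibrium.

Suppose instead that the mechanic sees only the result of a test, which flags all broken parts, half of the worn ones and none of the sound ones. It is now an equilibrium for her to report the result and for the owner to replace exactly the flagged parts. She gets $2/3$ and he gets $1/3$. To verify the equilibrium, it is enough to observe that neither of them would gain by fixing the action in advance: the best fixed action gives the mechanic $2/3$, and the best one for the owner gives him $0$.

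Arieli, Geffner and Tennenholtz~\cite{AGT} call such a test a \emph{filter}. Their main theorem says that, with two actions and $k$ states, a filter that maximizes the best equilibrium utility of the receiver, or of the sender, can be computed in $O(k\log k)$ time. Their proof first classifies Pareto-optimal equilibria under an arbitrary filter and merges signals. It then uses three perturbation lemmas to analyze a program with four incentive constraints. The sender's problem is treated by analogy with the receiver's.

We show that the comparison with fixed actions is all that the theorem needs. Suppose that, in some equilibrium, the probability with which the receiver plays action $1$ ranges from $\ell$ to $h>\ell$ as the message varies. \emph{Either} player can force the constant probability $\ell$, or the constant probability $h$. So if we stretch $[\ell,h]$ to $[0,1]$, we obtain an outcome that both players like at least as much as both fixed actions, and this outcome can itself be used as a filter. It remains to maximize one player's utility subject to one linear constraint for the other. This argument involves no posteriors, no classification of signals or messages, and no exchange arguments. It is also symmetric in the two players.

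\subsection{Related Literature}

The only earlier proof of the theorem that we know is the one in~\cite{AGT}. Our algorithm is theirs, with one running sum in place of their tables of partial sums and without their final incentive check. The contribution here is the proof. The extreme probabilities $\ell$ and $h$ also appear in~\cite{AGT}, where they are pushed to $0$ and $1$ in one case of an analysis of the equilibria under a fixed filter. Babichenko, Talgam-Cohen, Xu and Zabarnyi~\cite[Proposition~4.3]{BTXZ} give a related description of sender-optimal equilibria for two actions and a fully informed sender. We avoid such descriptions by allowing the filter to change when we rescale. That obedience with two actions amounts to a comparison with the two fixed actions is well known; see, for instance, Geffner~\cite[Section~2.6]{Geffner}.

Ivanov~\cite{Ivanov} and Lyu and Suen~\cite{LS} study the design of the sender's information in other cheap talk models. The program that we reach for the sender is the two-action case of Bayesian persuasion~\cite{KG}. For the receiver, it is the problem in which the receiver persuades the sender, which Ichihashi~\cite{Ichihashi} obtained when restricting the information of a sender who can commit. We solve it by classical means: Dantzig's greedy rule~\cite{Dantzig}, the multiplier argument of Neyman and Pearson~\cite{NP}, and, for linear time, the median search of Balas and Zemel~\cite{BZ}. All three arguments are given in full. For two senders, the proof in~\cite{AGT} invokes a theorem on mediated communication from~\cite{AGTmed}. We take the candidate equilibria and the idea behind inequality~\eqref{eq:mono} from these two papers, but do not use that theorem.

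Section~\ref{sec:defs} sets up the model and Section~\ref{sec:results} states the results. Section~\ref{sec:one} contains the whole proof of the main theorem. Section~\ref{sec:two} treats two senders, and Section~\ref{sec:conclusion} concludes.

\section{Basic Definitions}\label{sec:defs}

\subsection{Filtered Games}

We use the model of~\cite{AGT}. An \emph{information transmission game} $\Gamma=(A,\Omega,p,M,u)$ is played by a sender $s$ (she) and a receiver $r$ (he). It has a set $\Omega$ of $k$ states with a full-support prior $p$, a finite set $M$ of messages and a set $A$ of actions, which in this paper is always $\{0,1\}$. Player $i$ gets utility $u(i,\omega,a)$ from action $a$ in state $\omega$.

A \emph{filter} is a map $X:\Omega\to\Delta(\{0,1\}^*)$ from states to distributions over signals. In the game $\Gamma(X)$, a state $\omega$ is drawn from $p$, and the sender observes only a signal drawn from $X(\omega)$. She sends a message, and the receiver, who observes only this message, chooses an action. Both players may randomize, and \emph{equilibrium} means Nash equilibrium. An \emph{information aggregation game} differs only in having several senders, who observe the same signal and send their messages simultaneously.

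A filter $X^*$ is \emph{optimal for player $t$} if the equilibrium of $\Gamma(X^*)$ that is best for $t$ gives $t$ at least as much as any equilibrium of any game $\Gamma(X)$. If $|M|=1$, the filter is irrelevant and every filter is optimal, so we assume that $\{0,1\}\subseteq M$. Running times count arithmetic operations and comparisons.

\subsection{Outcomes}

An \emph{outcome} is a vector $x\in[0,1]^\Omega$, where $x(\omega)$ is the probability that action $1$ is played in state $\omega$. The two fixed actions give the outcomes $\zero$ and $\one$. For each player $i$, let
\[
d_i(\omega):=p(\omega)\bigl(u(i,\omega,1)-u(i,\omega,0)\bigr),
\qquad
G_i(x):=\sum_{\omega\in\Omega}d_i(\omega)\,x(\omega).
\]
Up to an additive constant, the linear function $G_i$ is the expected utility of $i$. We call $x$ \emph{acceptable to $i$} if
\[
G_i(x)\ \ge\ b_i:=\max\{G_i(\zero),G_i(\one)\}=\max\{0,G_i(\one)\}.
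\]
We also regard $x$ as the filter that, in state $\omega$, emits signal $1$ with probability $x(\omega)$ and signal $0$ otherwise. The game $\Gamma(x)$ is finite, so each player has a best equilibrium in it.

\section{Main Results}\label{sec:results}

The first result is Theorem~1 of~\cite{AGT}, with an added linear time bound.

\begin{theorem}\label{thm:one}
There is an algorithm $\pi$ that, given an information transmission game with two actions and $k$ states and a player $t\in\{s,r\}$, outputs a filter that is optimal for $t$. It takes $O(k\log k)$ time, and $O(k)$ time if sorting is replaced by median selection.
\end{theorem}

The same tools give Theorem~2 of~\cite{AGT}.

\begin{theorem}\label{thm:two}
In an information aggregation game with two senders, two actions and $k$ states, a filter that is optimal for the receiver can be found by running $\pi$ twice and solving one linear program with $k$ variables and $2k+2$ constraints.
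\end{theorem}

\section{Proof of Theorem~\ref{thm:one}}\label{sec:one}

Two lemmas let us pass between equilibria and acceptable outcomes.

\begin{lemma}\label{lem:implement}
If $x$ is acceptable to both players, then $\Gamma(x)$ has an equilibrium with outcome $x$.
\end{lemma}

\begin{proof}
Let the sender send her signal, and let the receiver play $1$ exactly when the message is $1$. The outcome is $x$. After a pure deviation by either player, the action is still a function of the signal, so the outcome is $x$, $\zero$, $\one$ or $\one-x$. By assumption, no player $i$ prefers $\zero$ or $\one$ to $x$, and hence also
\[
G_i(\one-x)=G_i(\one)-G_i(x)\le 0\le G_i(x).
\]
Thus no pure deviation is profitable, and so no mixed one is.
\end{proof}

\begin{lemma}\label{lem:stretch}
Let $X$ be any filter and let $x$ be the outcome of an equilibrium of $\Gamma(X)$. Then at least one of the following holds:
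\begin{itemize}
\item[(a)] $x$ is an equilibrium outcome under every filter.
\item[(b)] Some outcome $y$ is acceptable to both players and satisfies $G_i(y)\ge G_i(x)$ for $i\in\{s,r\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\ell$ and $h$ be the smallest and the largest probability, over all messages in $M$, with which the receiver plays $1$.

Suppose that $\ell=h$, so that $x=\ell\one$. Under any filter, let the receiver keep his strategy and let the sender always send $0$. She cannot change the outcome. He can only change it to another constant outcome, which he could already have done in $\Gamma(X)$. This proves (a).

Suppose that $\ell<h$. Each player can force either of the outcomes $\ell\one$ and $h\one$: the sender by always sending a suitable message, and the receiver by ignoring the message. Hence, for both players,
\begin{equation}\label{eq:force}
G_i(x)\ge \ell\,G_i(\one)
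\qquad\text{and}\qquad
G_i(x)\ge h\,G_i(\one).
\end{equation}
All entries of $x$ lie in $[\ell,h]$, so
\[
y:=\frac{x-\ell\one}{h-\ell}
\]
is an outcome. By linearity, \eqref{eq:force} says precisely that $G_i(y)\ge0$ and $G_i(y)\ge G_i(\one)$. Thus $y$ is acceptable to both players. Finally, $x=(1-h)\zero+\ell\one+(h-\ell)y$ is a convex combination of three outcomes, among which $y$ is best for both players. This proves (b).
\end{proof}

\subsection{Computation of the Filter}\label{sec:algorithm}

Let $o$ be the player other than $t$. The algorithm $\pi$ starts from an ideal outcome for $t$ and makes the cheapest concessions until the outcome is acceptable to $o$.

\begin{itemize}
\item \textbf{Step 1:} For each state $\omega$, set $x(\omega)\in\{0,1\}$ to an action that is best for $t$ in $\omega$, breaking ties arbitrarily. Call $\omega$ \emph{disputed} if $o$ strictly prefers the other action there.
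\item \textbf{Step 2:} Sort the disputed states by increasing \emph{price} $\rho(\omega):=|d_t(\omega)|/|d_o(\omega)|$.
\item \textbf{Step 3:} While $G_o(x)<b_o$, take the next disputed state $\omega$ and move $x(\omega)$ toward the other action by $\min\{1,\,(b_o-G_o(x))/|d_o(\omega)|\}$. Output the final vector $x^*$.
\end{itemize}

A move by $\delta$ in state $\omega$ raises $G_o$ by $\delta|d_o(\omega)|$ and lowers $G_t$ by $\delta|d_t(\omega)|$. Each iteration therefore takes constant time, and $\pi$ takes $O(k\log k)$ time. The loop cannot run out of states: a move by less than $1$ ends it, and moving all disputed states by $1$ gives $o$ a best action in every state. Hence $x^*$ is acceptable to $o$. Since no move overshoots, $G_o(x^*)=b_o$ if any move was made.

\subsection{Proof of Correctness of $\pi$}

\begin{lemma}\label{lem:greedy}
The output $x^*$ maximizes $G_t$ among the outcomes that are acceptable to $o$.
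\end{lemma}

\begin{proof}
Let $\lambda\ge0$ be the price of the last state moved, or $0$ if none was moved. In both cases $\lambda(G_o(x^*)-b_o)=0$. We check, state by state, that $x^*$ maximizes $G_t+\lambda G_o$ over $[0,1]^\Omega$. In an undisputed state, $x^*(\omega)$ is best for both players. In a disputed state, a move by $\delta$ changes $G_t+\lambda G_o$ by $\delta|d_o(\omega)|(\lambda-\rho(\omega))$. So it suffices to move fully when $\rho(\omega)<\lambda$ and not at all when $\rho(\omega)>\lambda$, as $\pi$ does. Consequently, every $y$ that is acceptable to $o$ satisfies
\[
G_t(y)\le G_t(y)+\lambda\bigl(G_o(y)-b_o\bigr)\le G_t(x^*)+\lambda\bigl(G_o(x^*)-b_o\bigr)=G_t(x^*).\qedhere
\]
\end{proof}

To see that the filter $x^*$ is optimal for $t$, let $x$ be any equilibrium outcome under any filter, and apply Lemma~\ref{lem:stretch}. In case (a), $x$ is also an equilibrium outcome of $\Gamma(x^*)$. In case (b), Lemma~\ref{lem:greedy} gives
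\[
G_t(x^*)\ \ge\ G_t(y)\ \ge\ \max\{b_t,\,G_t(x)\}.
\]
Then $x^*$ is acceptable to $t$ as well as to $o$, so it is an equilibrium outcome of $\Gamma(x^*)$ by Lemma~\ref{lem:implement}. In both cases, $\Gamma(x^*)$ has an equilibrium that is at least as good for $t$ as $x$. This proves Theorem~\ref{thm:one} with the $O(k\log k)$ bound of~\cite{AGT}, for the receiver and the sender alike.\qed

\subsection{Running $\pi$ in Linear Time}

For the sharper bound we follow~\cite{BZ}, using the fact that a median of $n$ numbers can be found in $O(n)$ time~\cite{BFPRT}. If $G_o(x)\ge b_o$ after Step~1, stop. Otherwise, let $D$ be the set of disputed states, and break ties in price by a fixed order. While $|D|>1$, split $D$ at the median into a cheaper half and a dearer half. If moving the cheaper half fully would leave $G_o(x)<b_o$, do so and replace $D$ by the dearer half. If not, replace $D$ by the cheaper half and move nothing.

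Throughout, $D$ contains the last state that Step~3 would move, and exactly the states that precede $D$ have been moved. When $|D|=1$, moving the remaining state as in Step~3 therefore gives $x^*$. The total time is $O(k+k/2+k/4+\cdots)=O(k)$.

\section{Proof of Theorem~\ref{thm:two}}\label{sec:two}

Call the senders $1$ and $2$. By renaming the actions if necessary, assume that $G_1(\one)\ge0$, so that $b_1=G_1(\one)$. For $j\in\{1,2\}$, let $P_j$ be the set of outcomes that are acceptable to sender $j$, and let
\[
P_3:=\{x\in[0,1]^\Omega : G_1(x)\ge0,\ G_2(x)\ge0\}.
\]
By Lemma~\ref{lem:greedy}, two runs of $\pi$ maximize $G_r$ over $P_1$ and over $P_2$. Maximizing $G_r$ over $P_3$, which contains $\zero$, is a linear program with $k$ variables and $2k+2$ constraints. We output the one of the three solutions that is best for the receiver, and call it $x^*$.

\begin{lemma}\label{lem:two}
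If $x$ is an equilibrium outcome under a filter $X$, then $G_r(y)\ge G_r(x)$ for some $y\in P_1\cup P_2\cup P_3$.
\end{lemma}

\begin{proof}
For a signal $z$, let $q(z)$ be the probability that action $1$ is played after $z$, and let $g_j(z):=\sum_\omega d_j(\omega)\Pr[z\mid\omega]$. We claim that, for $\{j,j'\}=\{1,2\}$,
\begin{equation}\label{eq:mono}
g_j(z)>0>g_{j'}(z')\quad\Longrightarrow\quad q(z)\ge q(z').
\end{equation}
Indeed, let $\hat q$ be the probability of action $1$ when $j$ behaves as on $z'$ and $j'$ behaves as on $z$. By deviating on $z$ alone, sender $j$ can replace $q(z)$ by $\hat q$ and gain $g_j(z)(\hat q-q(z))$. Hence $q(z)\ge\hat q$. Likewise, sender $j'$ can replace $q(z')$ by $\hat q$, and hence $\hat q\ge q(z')$.

For $\theta\in[0,1]$, let $y_\theta(\omega):=\Pr[q(z)>\theta\mid\omega]$. Since $x=\int_0^1y_\theta\,d\theta$, there is a $\theta$ for which $y:=y_\theta$ satisfies $G_r(y)\ge G_r(x)$. We have
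\[
G_j(\one)-G_j(y)=\sum_{z:\,q(z)\le\theta}g_j(z)
\qquad\text{and}\qquad
G_{j'}(y)=\sum_{z':\,q(z')>\theta}g_{j'}(z').
\]
By~\eqref{eq:mono}, if the first sum has a positive term, then the second has no negative term. Therefore
\begin{equation}\label{eq:either}
G_j(y)<G_j(\one)\quad\Longrightarrow\quad G_{j'}(y)\ge0.
\end{equation}
Suppose that $y\notin P_1\cup P_2$. Then $G_1(y)<b_1=G_1(\one)$, so $G_2(y)\ge0$ by~\eqref{eq:either}. As $y\notin P_2$, it follows that $G_2(y)<G_2(\one)$, so $G_1(y)\ge0$ by~\eqref{eq:either} again. Thus $y\in P_3$.
\end{proof}

Let $x$ be any equilibrium outcome under any filter. By Lemma~\ref{lem:two}, and because the receiver can ignore the messages, $G_r(x^*)\ge G_r(x)\ge b_r$. It remains to show that $x^*$ is an equilibrium outcome of $\Gamma(x^*)$. Let both senders send the signal.
\begin{itemize}
\item If $x^*\in P_j$ with $j\in\{1,2\}$, let the receiver play $1$ exactly when sender $j$ sends $1$. The other sender has no influence, and the proof of Lemma~\ref{lem:implement} applies.
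\item If $x^*\in P_3$, let the receiver play $1$ exactly when both senders send $1$. A pure deviation by sender $j$ yields $x^*$ or $\zero$, and $G_j(x^*)\ge0$. The receiver has no profitable deviation, as in Lemma~\ref{lem:implement}.
\end{itemize}
This proves Theorem~\ref{thm:two}.\qed

\section{Conclusion}\label{sec:conclusion}

With one sender and two actions, an optimal filter for either player is obtained by maximizing that player's utility while giving the other at least the utility of the best fixed action. The rescaling behind this fact works because the receiver's mixed actions lie on a line, and the argument for two senders keeps track only of the receiver's utility. Our proofs therefore do not address the two questions raised in~\cite{AGT}, which concern games with three or more actions and filters that are optimal for one of several senders.

\end{document}
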